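# Approximating Maximum Weight Matching with Uniform Gadgets Requires Width $\Theta(\epsilon^{-2})$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Several reductions for $(1-\epsilon)$-approximate maximum weight matching call a black box after replacing every edge by a gadget that depends only on its weight. The gadget may be one edge of small integer weight, or a bundle of unweighted edges. Its *width* is its largest weight times the number of vertices at which it attaches to an endpoint. The best known reduction has width $O(\epsilon^{-2}\log\epsilon^{-1})$. The best known lower bound is $\Omega(\epsilon^{-1})$, for calls that select an interval of weights.**

**We prove that the optimal width is $\Theta(\epsilon^{-2})$. We construct two bipartite graphs whose optima differ by a factor $1+\Omega(\epsilon)$, yet on which an exact black box can give identical answers to every call of width at most a small constant times $\epsilon^{-2}$. The number of calls is unlimited, and gadgets may be non-bipartite and have any number of internal vertices. The bound applies to reductions that estimate the optimum, that build a matching from the returned edges, or that commit to the heaviest edges, as in Duan and Pettie's scaling technique. It does not cover gadgets that depend on dual variables or on random bits local to a vertex or edge.**

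***Keywords*—graph, matching, approximation, lower bound**

## I. Introduction

Weighted matching algorithms often work by solving problems with small weights, or none. In classical scaling algorithms [8] these problems are linked by dual variables. Duan and Pettie [5] showed that for approximate matching the link can be dropped. Their algorithm rounds the weights to integers at most $x$, calls a subroutine, permanently keeps the heaviest edges returned, and repeats on the lighter edges that remain available. With $x=O(\epsilon^{-2}\log^2 n)$ this finds a $(1-\epsilon)$-approximate maximum weight matching (MWM) in near-linear time. Their later algorithm [6] does maintain duals, and spends only $O(\epsilon^{-1}\log\epsilon^{-1})$ time per edge. We ask how close a reduction can come to this if it only looks at edge weights.

*Reductions:* Such reductions matter in dynamic and streaming models, because each edge can be translated without knowing the rest of the graph. Lingas and Di [11] and Gupta and Peng [9] reduced the weights to the range $\epsilon^{-O(1/\epsilon)}$. Bernstein, Chen, Dudeja, Langley, Sidford, and Tu [1] made the range polynomial in $1/\epsilon$. Chen [3] recently obtained integer weights $O(\epsilon^{-2}\log\epsilon^{-1})$.

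In bipartite graphs the weights can then be removed by the *unfolding* of Kao, Lam, Sung, and Ting [10], as Bernstein, Dudeja, and Langley [2] showed in the dynamic setting. Unfolding replaces an edge $uv$ of weight $w$ by the unweighted edges $u^iv^{w+1-i}$, $1\le i\le w$. The maximum cardinality of a matching in the result equals the maximum weight in the original.

*Lower Bounds:* The closest earlier result is due to Chen [3, §2.3]. If each call receives the edges whose weights lie in an interval, then some interval must have endpoints in ratio $\Omega(1/\epsilon)$. The examples have two or three edges. They leave open whether the second factor of $1/\epsilon$, which is paid in rounding, can be avoided by nonlinear rounding, by better gadgets, or by more calls.

*New Results:* We show that it cannot. If each call treats edges of equal weight alike, some call must have width $\Omega(\epsilon^{-2})$ (Theorem 1 and Corollary 1). This holds for the three uses of the answers listed in Definition 2. For calls on unweighted graphs it means that both a vertex and an edge must be replaced by gadgets of size $\Omega(\epsilon^{-2})$. Our graphs have weights $O(\epsilon^{-2})$. Thus the linear blow-up of unfolding is optimal in this model for weights up to $N$, even if a relative error of order $1/\sqrt N$ is allowed.

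We also show that width $O(\epsilon^{-2})$ suffices (Theorem 2). With an exact black box this removes the logarithm from Chen's weight range. It also shows that the algorithm of [5] is correct with $x=O(\epsilon^{-2})$, independent of $n$.

*Technical Challenges:* It is easy to defeat one fixed rounding rule. We need one pair of graphs that defeats all gadgets at once, since different calls could examine different features of the input.

Our graphs contain a chain of $L=\Theta(1/\epsilon)$ light links. Shifting the matching along the chain costs one unit per link, and a set of heavy edges pays $\Theta(L)$ per shift. One graph also has shortcuts that bypass most of the chain. Informally, a narrow gadget either overlooks the unit costs or makes the payment too small, and in both cases the shortcuts are useless.

To prove this we show that any gadget is summarized by half-integral *prices* on the vertex classes. A near-symmetry of the heavy edges forces the prices to take few values along the chain. We can then fold the shortcuts onto existing edges at no cost. Averaging over homomorphisms, as we do here, is a standard tool for valued constraint satisfaction [13].

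*Definitions and Conventions:* Input weights are positive integers, and $N$ is the largest one. We write $\mu(G)$ for the weight of an MWM. A $(1-\epsilon)$-MWM has weight at least $(1-\epsilon)\mu(G)$. Bipartite inputs come with their left and right sides.

**Definition 1.** A *substitution* $\phi$ consists of a left and a right *vertex gadget* and, for each weight $w$, an *edge gadget* $H_w$. All are finite graphs with positive integer weights. Some non-isolated vertices of $H_w$, its *ports*, are vertices of the two vertex gadgets. The others form its *interior*.

For a bipartite multigraph $G$, the graph $\phi(G)$ has a copy of the appropriate vertex gadget, called a *cloud*, for each vertex. For each edge $uv$ of weight $w$ it has a copy of $H_w$, with a new interior and with its ports in the clouds of $u$ and $v$. The *width* of $\phi$ is the maximum, over $w$ and the two sides, of the number of ports of $H_w$ on that side times the largest weight in $H_w$.

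Any map of the weights into $\{0,\ldots,K\}$, with $0$ meaning deletion, has width at most $K$. So does such a map followed by unfolding.

A *call* specifies $\phi$, and the black box chooses an MWM of $\phi(G)$. Its *answer* is the weight of this matching and those of its edges that touch a cloud. (If there are no interiors, this is the entire matching.) An edge of $G$ is *used* if its gadget contributes an edge to some answer.

**Definition 2.** A *uniform reduction* knows the vertices and the number of edges of each weight, and otherwise accesses $G$ through calls. It may choose each substitution based on earlier answers. Whichever MWMs the black box chooses, it must perform one of the following tasks.

1) *Estimation:* Output $\mu(G)$ up to a factor $1\pm\epsilon$.
2) *Composition:* Output a $(1-\epsilon)$-MWM consisting of used edges.
3) *Commitment:* Output the set of edges heavier than $N/2$ in some $(1-\epsilon)$-MWM.

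On a fixed input, the reductions in [1], [2], [3], [9] perform estimation or composition. The first iteration of [5] performs commitment.

*Overview:* Section II constructs the graphs and bounds their optima. Section III proves that narrow substitutions cannot distinguish them. Section IV gives the upper bound.

## II. Two Graphs with Different Optima

### A. The Construction

Fix an integer $\ell\ge1$ and set
$$K=\ell^2,\qquad g=8\ell,\qquad s=2g,\qquad L=64\ell.$$
Let $w_j=(2L+2-j)g$ for $1\le j\le 2L$, and let $N=2w_1\le 2064\ell^2$.

The *template* $T$ is a bipartite multigraph. Its left vertices are $a_0,\ldots,a_L$ and $z_1,\ldots,z_{2L}$. Its right vertices are $b_0,\ldots,b_L$, $p_1,\ldots,p_{2L}$, and $q_1,\ldots,q_{2L}$. Its edges are as follows.

| Edge | Condition | Weight |
|---|---|---|
| $a_ib_j$ | $i\le j$ | $s$ |
| $a_ib_j$ | $i\le j+1$ | $s-1$ |
| $a_0p_j$ | all $j$ | $w_j$ |
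| $a_iq_j$ | all $i,j$ | $w_j$ |
| $z_kp_j$ | $j\le k$ | $N$ |
| $z_kq_j$ | $j\le k+1$ | $N$ |

The edges $z_kq_{k+1}$ are called *steep*. The template $T^+$ consists of $T$ and the *shortcuts* $a_ib_j$, of weight $s$, for $\ell\le j<i\le L-\ell$.

Define multiplicities $d^*$ by the next table, and let $d^*=1$ on all other vertices.

| | $i=0$ | $0<i<L$ | $i=L$ | Total |
|---|---|---|---|---|
| $d^*(a_i)$ | $L(L+1)+g$ | $L+1$ | $L+1-g$ | $2L(L+1)$ |
| $d^*(b_i)$ | $L^2-g$ | $L$ | $L+g$ | $2L^2$ |

For a nonnegative integer vector $d$, the multigraph $T[d]$ has $d(v)$ copies of each vertex $v$. For each edge $uv$ of $T$, every copy of $u$ is joined to every copy of $v$ by a *bundle* of $2K$ parallel edges of that weight. Define $T^+[d]$ in the same way.

Let $X_0=T[4d^*]$ and $X_2=T^+[4d^*]$, and number the edges of $X_2$ from $1$ to $P$. Obtain $X_1$ from $X_2$ by reattaching every copy of a shortcut so that it joins a fixed copy of $a_0$ to a fixed copy of $b_0$.

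Finally, we remove parallel edges. The graph $G_i$ has vertex set $V(X_i)\times\mathbb Z_P$. If edge number $e$ of $X_i$ joins a left vertex $u$ to $v$, then $G_i$ has edges of the same weight from $(u,t)$ to $(v,t+e)$ for all $t\in\mathbb Z_P$.

The three graphs are simple and have $\ell^{O(1)}$ vertices. The graphs $G_1$ and $G_2$ have equally many edges of each weight, and
$$G_0\subseteq G_1\subseteq T[4Pd^*],\qquad G_0\subseteq G_2\subseteq T^+[4Pd^*].$$
Every matching of $X_i$ lifts to a matching of $G_i$ with $P$ times its weight. The same holds for $\phi(X_i)$ and $\phi(G_i)$, for any substitution $\phi$.

### B. The Analysis

In this subsection, weights and cardinalities of matchings in $G_i$ are divided by $4P$. Let
$$B=2L^2s+2LN+\sum_j w_j\le(131072+264192+67072)\,\ell^3.$$

**Lemma 1.** *$\mu(G_0)\ge B+640\ell^2$ and $\mu(G_2)\ge B+968\ell^2$.*

*Proof:* It suffices to give matchings of these weights in $T[d^*]$ and $T^+[d^*]$. For an integer $\tau<2L$, match $z_k$ to $q_{k+1}$ if $k\le\tau$, and to $p_k$ otherwise. This leaves $p_1,\ldots,p_\tau$ and $q_1,q_{\tau+2},\ldots,q_{2L}$. Matching them to $a$-vertices contributes $\sum_jw_j+g\tau$. In both constructions we also match one copy of each $a_i$, $48\ell<i<L$, to a copy of $b_L$.

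In $T[d^*]$ take $\tau=80\ell=L+2g$. Match the remaining $p$-vertices to copies of $a_0$. Match the $48\ell$ remaining $q$-vertices to one copy each of $a_1,\ldots,a_{48\ell}$. For every $i$, equally many copies of $a_i$ and $b_i$ are now free, and we pair them using edges of weight $s$. The total weight is $B+g\tau=B+640\ell^2$.

In $T^+[d^*]$ take $\tau=2L-1$, and match all $2L$ remaining $p$- and $q$-vertices to copies of $a_0$. For $0\le i<\ell$, use $48\ell-i$ edges $a_{i+1}b_i$ of weight $s-1$. For $\ell<i\le48\ell$, use one shortcut $a_ib_\ell$. Again equally many copies of $a_i$ and $b_i$ are free for every $i$, and we pair them using edges of weight $s$. The total weight is at least $B+g(2L-1)-48\ell^2\ge B+968\ell^2$. ■

**Lemma 2.** *Let $\delta=1/(5000\ell)$.*

1) *$\mu(G_1)<(1-2\delta)\mu(G_2)$.*
2) *If matchings $M_1$ of $G_1$ and $M_2$ of $G_2$ have the same edges heavier than $N/2$, then one of them is not a $(1-\delta)$-MWM.*

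*Proof:* For $\Lambda\in\{0,g,2g\}$ give the copies of each template vertex the following nonnegative values, where $t^+=\max\{t,0\}$:
$$y(a_i)=(\Lambda-i)^+,\qquad y(b_i)=s-(\Lambda-i)^+,$$
$$y(p_j)=w_j-\Lambda,\qquad y(q_j)=w_j,\qquad y(z_j)=N-w_j+\Lambda.$$
Every non-steep edge $uv$ of $T$ has weight at most $y(u)+y(v)$. A steep edge has weight exactly $y(u)+y(v)+g-\Lambda$. Moreover,
$$\sum_v d^*(v)y(v)=B+(L+2g)\Lambda+\Lambda(\Lambda-1)/2.$$
Hence a matching $M$ of $G_1$ with $\tau$ steep edges satisfies
$$w(M)\le B+80\ell\Lambda+\Lambda^2/2+(g-\Lambda)\tau.\tag{1}$$
When $\Lambda=0$ the shortcuts also have weight $y(u)+y(v)$, so (1) holds in $G_2$ as well. Since $\tau\le2L$, both optima are at most $B+1024\ell^2<500000\ell^3$. Therefore $\delta\mu(G_i)<100\ell^2$.

Taking $\Lambda=g$ gives $\mu(G_1)\le B+672\ell^2$. Part 1 now follows from Lemma 1.

In Part 2 the two matchings have the same $\tau$. Apply (1) to $M_1$ with $\Lambda=2g$ and to $M_2$ with $\Lambda=0$. Adding, and using Lemma 1,
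$$w(M_1)+w(M_2)\le 2B+1408\ell^2\le\mu(G_1)+\mu(G_2)-200\ell^2.$$
One of the matchings is thus at least $100\ell^2$ below its optimum. ■

## III. A Lower Bound for Narrow Gadgets

### A. Folding the Template

A *folding* of $T$ or $T^+$ is a map $h:V(T)\to V(T)$ that preserves sides, sends $z$-vertices to $z$-vertices, and sends every edge to an edge *of $T$* with the same weight. Given prices $c$ on $V(T)$, its *cost* is $\sum_vd^*(v)c(h(v))$.

**Lemma 3.** *Let $c$ be integer prices with $|c(z_j)-c(z_k)|\le4\ell^2$ for all $j,k$. Then $T^+$ has a folding of cost at most $c\cdot d^*$.*

*Proof:* Let $f$ be a cheapest folding of $T$. The prices $c\circ f$ satisfy the hypothesis, and if $h$ proves the lemma for them then $f\circ h$ proves it for $c$. Since foldings compose, we may assume that no folding of $T$ is cheaper than the identity.

Moving only $a_{i+1}$ to $a_i$ is a folding of $T$, and so is moving only $b_i$ to $b_{i+1}$. Thus $c(a_i)$ is nonincreasing in $i$ and $c(b_i)$ is nondecreasing. We next bound their total variation
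$$\Delta=c(a_0)-c(a_L)+c(b_L)-c(b_0).$$

For $0\le t\le L$ let $f_t$ send every $a_i$ to $a_t$ and every $b_i$ to $b_t$. On the other vertices it acts as follows.

- If $t\ge1$, it sends $p_j$ and $q_j$ to $q_j$, and fixes $z_k$.
- If $t=0$, it sends $p_j$ and $q_j$ to $p_j$, and sends $z_k$ to $z_{\min\{k+1,2L\}}$.

By the table of edges, each $f_t$ is a folding of $T$. Choose $t=0$ with probability $1/2$ and each other value with probability $1/(2L)$.

The expected multiplicity sent to $a_0$ is $L(L+1)$, and to each other $a_i$ it is $L+1$. For the $b$-vertices these numbers are $L^2$ and $L$. Every $p$-, $q$-, and $z$-vertex receives expected multiplicity $1$, except that $z_1$ receives $1/2$ and $z_{2L}$ receives $3/2$. Consequently,
$$0\le\mathbb E[\mathrm{cost}(f_t)]-c\cdot d^*=-g\Delta+\tfrac12\big(c(z_{2L})-c(z_1)\big),$$
and $\Delta\le2\ell^2/g<\ell$.

Divide $\{1,\ldots,L-1\}$ into maximal intervals $I_1<\cdots<I_r$ on which the pair $(c(a_i),c(b_i))$ is constant. The prices are monotone integers, so $r\le\Delta+1\le\ell$. Let $\kappa_t$ be the value of $(L+1)c(a_i)+Lc(b_i)$ on $I_t$, and let $t^*$ minimize $\kappa_t$.

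Divide the same set into intervals $J_1<\cdots<J_r$, all of them singletons except $J_{t^*}$. Then $J_{t^*}\supseteq\{\ell,\ldots,L-\ell\}$. Put $I_0=J_0=\{0\}$ and $I_{r+1}=J_{r+1}=\{L\}$. Define
$$h(a_i)=a_{\min I_t},\qquad h(b_i)=b_{\max I_t}\qquad\text{for }i\in J_t,$$
and let $h$ fix all other vertices.

Consider an edge $a_ib_j$ with $i\in J_t$ and $j\in J_{t'}$. If its weight is $s$, then either $i\le j$ or it is a shortcut and $t=t'=t^*$. In both cases $\min I_t\le\max I_{t'}$. If its weight is $s-1$, then $t\le t'+1$, so $\min I_t\le\max I_{t'}+1$. The other edges are preserved because $h(a_0)=a_0$. Hence $h$ is a folding of $T^+$.

The cost of $h$ minus $c\cdot d^*$ is
$$\sum_{t=1}^r(|J_t|-|I_t|)\kappa_t=\sum_{t=1}^r(|I_t|-1)(\kappa_{t^*}-\kappa_t)\le0.\qquad■$$

### B. Pricing the Gadgets

Fix a substitution $\phi$ of width at most $K$. Let $M_w^\circ$ be an MWM of the interior of $H_w$, and let $\iota_w$ be its weight. For a bipartite multigraph $X$ define
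$$\mathrm{val}(X)=\mu(\phi(X))-\sum_{e\in E(X)}\iota_{w(e)}.$$
Adding vertices or edges to $X$ never decreases val, since a matching can be extended by $M^\circ_w$ in each new gadget.

We first eliminate the interiors. For a set $S$ of at most two ports of $H_w$, let $\iota_w+\gamma_w(S)$ be the maximum weight of a matching of $H_w$ that avoids all other ports. Then $\gamma_w(\emptyset)=0$, and $\gamma_w(S)$ is an integer between $0$ and twice the largest weight in $H_w$.

For $v\in V(T)$, form $\Gamma_v$ from the vertex gadget of its side as follows. For each weight $w$ occurring at $v$, and each set $S$ of one or two ports of $H_w$ on that side, add an edge of weight $\gamma_w(S)$. It joins the two ports, or joins the single port to a new leaf.

The multigraph $Y(d)$ has $d(v)$ copies of $\Gamma_v$, which we again call clouds. For each bundle of weight $w$ in $T[d]$, and each pair $S$ of a left and a right port of $H_w$, it has a *cross edge* of weight $\gamma_w(S)$ between these ports in the corresponding clouds.

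**Lemma 4.** *$\mathrm{val}(T[d])\le\mu(Y(d))$, with equality if every $d(v)$ is positive.*

*Proof:* Take an MWM $M$ of $\phi(T[d])$. Inside each copy of $H_w$, decompose the symmetric difference of $M$ and $M_w^\circ$ into paths and cycles. Ports can only be ends of paths, so each component contains a set $S$ of at most two ports. Applying this component alone to $M_w^\circ$ gives a matching that avoids the other ports. Its gain is therefore at most $\gamma_w(S)$.

Over all components and gadgets, the sets $S$ are disjoint from one another and from the edges of $M$ in vertex gadgets. Keep those edges, and replace each nonempty $S$ by its edge in $Y(d)$. The result is a matching of weight at least $\mathrm{val}(T[d])$.

Conversely, suppose $d$ is positive and take a matching of $Y(d)$. Assign each of its edges of type $(w,S)$ to a bundle of weight $w$ whose gadgets contain $S$. A bundle has at most $2K$ ports, so each assigned edge can have its own copy of $H_w$. In that copy use a matching of weight $\iota_w+\gamma_w(S)$ that avoids the other ports. Use $M_w^\circ$ in all remaining copies. This proves the reverse inequality. ■

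For real $d\ge0$, let $\Phi(d)$ be the maximum weight of a vector $\xi\ge0$ on the edges of $Y(\mathbf 1)$ subject to the following constraints, for every $v\in V(T)$:
$$\sum_{e\ni u}\xi(e)\le d(v)\quad(u\in V(\Gamma_v)),\qquad \xi(E(S))\le d(v)\frac{|S|-1}{2}\quad(S\subseteq V(\Gamma_v),\ |S|\text{ odd}).$$
Here $E(S)$ is the set of edges inside $S$. There are no constraints for odd sets that meet several clouds. The next lemma, proved in the appendix, says that they are not needed.

**Lemma 5.** *$\mu(Y(d))\le\Phi(d)$ for all integer $d\ge0$, with equality if every $d(v)$ is even and at least $4$.*

**Lemma 6.** *There are prices $c:V(T)\to\frac12\mathbb Z$ such that:*

1) *$\mathrm{val}(T[d])\le c\cdot d$ for all integer $d\ge0$, with equality at $d=4d^*$.*
2) *$|c(z_j)-c(z_k)|\le2K$ for all $j,k$.*

*Proof:* The program defining $\Phi$ is feasible and bounded, and its right-hand side is linear in $d$. By duality there is a finite set $\mathcal C$ with $\Phi(d)=\min_{c\in\mathcal C}c\cdot d$ for all $d\ge0$. Take $\mathcal C$ minimal, and choose $c\in\mathcal C$ attaining the minimum at $d^*$. Part 1 follows from Lemmas 4 and 5.

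By minimality, $c$ is the unique minimizer somewhere, and hence on an open cone of positive vectors. This cone contains arbitrarily large balls. So it contains a vector $d$, with even entries at least $4$, together with $d+2\mathbf 1_v$ for every $v$. By Lemma 5,
$$2c(v)=\mu(Y(d+2\mathbf 1_v))-\mu(Y(d)),\tag{2}$$
which is an integer.

All edges at a $z$-vertex have weight $N$, so all the graphs $\Gamma_{z_k}$ are the same graph $\Gamma$. If $W$ is the largest weight in $H_N$, a matching has at most $K/W$ cross edges at such a cloud, each of weight at most $2W$. Adding the cloud therefore increases the optimum by an amount between $\mu(\Gamma)$ and $\mu(\Gamma)+2K$. By (2), every $c(z_k)$ lies in this interval. ■

### C. The Lower Bound

**Theorem 1.** *Let $\phi$ be any substitution of width at most $\ell^2$. Then $\mu(\phi(G_1))=\mu(\phi(G_2))$. Moreover, every MWM of $\phi(G_0)$ extends to MWMs of $\phi(G_1)$ and $\phi(G_2)$ by adding only edges within interiors.*

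*Proof:* Take $c$ from Lemma 6 and apply Lemma 3 to $2c$, obtaining a folding $h$ of $T^+$. Let $d'(u)=\sum_{v:h(v)=u}d^*(v)$, so that $c\cdot d'\le c\cdot d^*$. Mapping the vertices injectively, with copies of $v$ going to copies of $h(v)$, embeds $T^+[4Pd^*]$ in $T[4Pd']$. For $i\in\{1,2\}$ we have
$$\begin{aligned}
4P\,c\cdot d^*&=P\cdot\mathrm{val}(X_0)&&\text{Lemma 6}\\
&\le\mathrm{val}(G_0)&&\text{matchings lift}\\
&\le\mathrm{val}(G_i)\le\mathrm{val}(T^+[4Pd^*])&&\text{subgraphs}\\
&\le\mathrm{val}(T[4Pd'])&&\text{the embedding}\\
&\le4P\,c\cdot d'\le4P\,c\cdot d^*&&\text{Lemmas 6 and 3.}
\end{aligned}$$
Thus $\mathrm{val}(G_0)=\mathrm{val}(G_1)=\mathrm{val}(G_2)$. The first claim follows because $G_1$ and $G_2$ have equally many edges of each weight. For the second, add $M_w^\circ$ in the gadget of each edge outside $G_0$. ■

**Corollary 1.** *A uniform reduction that performs estimation, composition, or commitment on all bipartite graphs with weights at most $N_0$ must use width $\Omega(\min\{N_0,\epsilon^{-2}\})$. This remains true if it chooses its substitutions at random and succeeds with probability greater than $1/2$.*

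*Proof:* Let $\ell=\lfloor\min\{\sqrt{N_0/2064},\,1/(5000\epsilon)\}\rfloor$. We may assume $\ell\ge1$. Suppose all calls have width at most $\ell^2$. By Theorem 1 the black box can answer every call on $G_1$ and $G_2$ identically, using only edges of $G_0$. The output then has the same distribution on both graphs.

Since $\epsilon\le\delta$, Lemma 2(1) shows that no estimate is correct for both graphs, and that $G_0$ contains no $(1-\epsilon)$-MWM of $G_2$. Lemma 2(2) shows that no commitment is correct for both. ■

## IV. A Matching Upper Bound

In this section $G$ is any graph, not necessarily bipartite. We follow Chen's method of summing the marginal contributions of weight classes [3]. Lemma 7 is a version of the local exchange lemma in [3] that includes the rounding error. Accounting for rounding inside the exchange is what saves the logarithm.

Let $x\ge4$ be an integer, and let $N_i=N/2^i$. Let $\nu(t)$ be the maximum cardinality of a matching among the edges of $G$ with weight at least $t$. Set
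$$\theta_i=N_i/\sqrt x,\qquad \eta_i=4\theta_i\,\nu(N_i/2)+\frac{2N_i}{x}\,\nu(\theta_i).$$
For every $t$, the greedy matching has at least $\nu(t)/2$ edges of weight at least $t$. It follows that $\sum_it_i\nu(t_i)\le4\mu(G)$ for any halving sequence $(t_i)$; compare [4]. Applying this to $(N_i/2)$ and $(\theta_i)$ gives
$$\sum_{i\ge0}\eta_i\le40\mu(G)/\sqrt x.\tag{3}$$

**Lemma 7.** *Let $X\subseteq G$ have weights at most $N_i$, and let $C$ be its edges heavier than $N_i/2$. Let $w'\ge0$ satisfy $w-2N_i/x\le w'\le w$. For a matching $J\subseteq C$, let $F(J)$ and $F'(J)$ be the maximum $w$-weight and $w'$-weight of a matching $M$ of $X$ with $M\cap C=J$. Then for all matchings $J,J'\subseteq C$,*
$$F(J)+F'(J')\le F(J')+F'(J)+\eta_i.$$

*Proof:* Let $M$ attain $F(J)$ and $M'$ attain $F'(J')$. Consider the edges of $M\oplus M'$ with $w\ge\theta_i$, and let $A$ be the union of their components that meet $C$. There are at most $|J|+|J'|\le2\nu(N_i/2)$ such components. Let $Z$ be the other edges of $M\oplus M'$ that touch $A$. There are at most two per component, and each has weight below $\theta_i$.

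Both $(M\setminus Z)\oplus A$ and $(M'\setminus Z)\oplus A$ are matchings, and they meet $C$ in $J'$ and $J$, respectively. Measure the first by $w$ and the second by $w'$. Deleting $Z$ loses at most $4\theta_i\nu(N_i/2)$ in total. Exchanging along $A$ loses at most $(w-w')(M\cap A)\le(2N_i/x)\nu(\theta_i)$. ■

For $0\le i\le\lfloor\log_2N\rfloor$ let $\hat w_i=\lfloor xw/N_i\rfloor$. Let $\mu_i$ be the maximum $\hat w_i$-weight of a matching among the edges with $w\le N_i$, and let $\mu_i'$ be the same maximum among those with $w\le N_i/2$. Each is computed by one call of width at most $x$, and each edge has nonzero weight in $O(\log x)$ calls. If $G$ is bipartite, unfolding makes all these calls unweighted.

The algorithm of [5] uses the same rounded weights. It starts with $R_0=G$. At scale $i$ it finds a matching of $R_i$ under $\hat w_i$ and keeps the set $J_i$ of its edges with $w>N_i/2$. It forms $R_{i+1}$ by deleting the endpoints of $J_i$ and all edges with $w>N_i/2$. Its output is $\bigcup_iJ_i$.

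**Theorem 2.** *With an exact black box, width $x=O(\epsilon^{-2})$ suffices for all three tasks. Specifically:*

1) *$\sum_i(N_i/x)(\mu_i-\mu_i')$ is within $40\mu(G)/\sqrt x$ of $\mu(G)$.*
2) *The edges used by these calls contain a $(1-80/\sqrt x)$-MWM.*
3) *The algorithm of [5] returns a $(1-40/\sqrt x)$-MWM. This also holds with the approximate subroutine used in [5].*

*Proof:* Apply Lemma 7 to all edges of weight at most $N_i$, with $w'=(N_i/x)\hat w_i$. Taking each of $J,J'$ in turn to be empty shows that $\max F-F(\emptyset)$ and $\max F'-F'(\emptyset)$ differ by at most $\eta_i$. Summed over $i$, the first quantity telescopes to $\mu(G)$. The second equals $(N_i/x)(\mu_i-\mu_i')$. Part 1 follows from (3).

Let $U$ be the graph of used edges. Each call has the same optimum on $U$ as on $G$. Part 1 only requires $N$ to be an upper bound on the weights, so it applies to both graphs with the same estimate. This gives Part 2.

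For Part 3, we claim that the matching $M$ found at scale $i$ is an exact MWM of $R_i$ for some $w'$ allowed in Lemma 7. This is clear for an exact black box.

The subroutine of [5, §II], run with $k=1$, also produces nonnegative vertex and blossom duals. Free vertices have dual zero, and each blossom $S$ contains $(|S|-1)/2$ edges of $M$. The sum $yz(e)$ of the duals covering $e$ is at least $\hat w_i(e)-1$ on all edges and at most $\hat w_i(e)$ on $M$. By complementary slackness, $M$ is an MWM for $w'=(N_i/x)\min\{\hat w_i,yz\}$, which proves the claim.

Hence $J_i$ maximizes $F'$, and Lemma 7 with $X=R_i$ gives
$$\mu(R_i)\le F(J_i)+\eta_i=w(J_i)+\mu(R_{i+1})+\eta_i.$$
Summing over $i$ and applying (3) completes the proof. ■

## V. Conclusion

The optimal width of a uniform reduction for $(1-\epsilon)$-MWM is $\Theta(\epsilon^{-2})$, and ordinary rounding achieves it. To approach the cost per edge of [6], a reduction must leave this model, for example by treating edges of equal weight differently.

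Dual variables are one way to do so. We do not know whether independent random choices at the vertices or edges are another. Our proof does not extend to that setting, because averaging over the copies of a vertex can destroy the integrality used in Lemma 3.

## Appendix

**Lemma 5.** *$\mu(Y(d))\le\Phi(d)$ for all integer $d\ge0$, with equality if every $d(v)$ is even and at least $4$.*

*Proof:* Given a matching of $Y(d)$, let $\xi(e)$ count its copies of the edge $e$ of $Y(\mathbf 1)$. This vector is feasible and has the same weight, which proves the inequality.

Now let every $d(v)$ be even and at least $4$, and let $\xi$ attain $\Phi(d)$. Divide each $\xi(e)$ equally among the copies of $e$ in $Y(d)$. The resulting vector $\bar\xi$ has weight $\Phi(d)$ and sums to at most $1$ at every vertex. By Edmonds's theorem [7], it is a convex combination of matchings provided that
$$\sigma(S):=|S|-2\bar\xi(E(S))\ge1$$
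for every odd vertex set $S$. The constraints on $\xi$ guarantee this when $S$ lies within one cloud. It therefore suffices to show that some odd set minimizing $\sigma$ lies within one cloud.

We use the usual uncrossing of odd cuts; see [12]. The value $\sigma(S)$ is the $\bar\xi$-weight of the edges leaving $S$, plus the nonnegative slacks of the vertices in $S$. Hence
$$\begin{aligned}
\sigma(S)+\sigma(S')&\ge\sigma(S\cap S')+\sigma(S\cup S'),\\
\sigma(S)+\sigma(S')&\ge\sigma(S\setminus S')+\sigma(S'\setminus S).
\end{aligned}$$

Let $S$ be an odd minimizer of least cardinality. The group $\Pi=\prod_v\mathrm{Sym}(d(v))$ permutes the clouds and preserves $\bar\xi$. Thus every image $S'$ of $S$ under $\Pi$ is an odd minimizer of the same cardinality.

If $|S\cap S'|$ is odd, so is $|S\cup S'|$. The first inequality then makes $S\cap S'$ an odd minimizer, so $S'=S$. If $|S\cap S'|$ is even, both differences are odd. The second inequality then makes $S\setminus S'$ an odd minimizer, so $S\cap S'=\emptyset$. Every image of $S$ is therefore equal to $S$ or disjoint from it.

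Suppose $S$ meets two clouds. An element of $\Pi$ that fixes either cloud fixes a vertex of $S$, and so preserves $S$. Since every $d(v)\ge3$, the stabilizers of two distinct clouds generate $\Pi$. It follows that $S$ is a union of orbits of $\Pi$. Each orbit has even size $d(v)$, contradicting that $|S|$ is odd. ■
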